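# Lipschitz Bandits with Arbitrary Delays and One Bit of Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for Lipschitz bandits with delayed feedback assume that every late reward identifies the action that produced it. We determine how much of this information is needed. The agent marks each action with one of $W$ tags and sees only the per-tag sums of the rewards arriving in each round. For every compact metric space, every $W\ge2$, and arbitrary oblivious delays of total size $D$, we find the minimax regret up to logarithmic factors. It is the same for stochastic and adversarial rewards, and on $[0,1]^d$ it equals

$$\tilde\Theta\Big(T^{\frac{d+1}{d+2}}+\sqrt D+T^{1-\frac2d}(D/W)^{\frac1d}\Big).$$

Our upper bounds also hold with the zooming dimension $d_z$. Hence one bit per reward preserves the additive $\sqrt D$ penalty whenever $d_z\le2$. With no bit, this fails already on the unit interval.

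## 1 Introduction

In a Lipschitz bandit, arms are points of a metric space and nearby arms have similar mean rewards. Adaptive discretization gives regret $\tilde O(T^{(d_z+1)/(d_z+2)})$ for both stochastic and adversarial rewards [8, 14]. Liu, Chen and Huang [11] recently showed that arbitrary delays of total size $D$ add only $\tilde O(\sqrt D)$.

Their algorithms credit each arriving reward to the node that generated it. However, the systems that delay rewards often also hide their origin. An advertiser, for example, may choose among a continuum of bids and receive only daily revenue totals for a few campaign identifiers. In a continuous action space, the agent cannot give each arm its own identifier.

We ask how much attribution the $\sqrt D$ penalty requires. On $[0,1]^d$, the answer is one bit for $d\le2$ and about $\frac{d-2}{d+2}\log_2T$ bits for $d>2$.

### 1.1 Lipschitz Bandits with Tagged Delayed Feedback

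Let $(X,\delta)$ be a compact metric space of diameter one, and let $T\ge2$. The 1-Lipschitz functions $\mu_t:X\to[0,1]$ and the delays $d_t$ are fixed before play, with $\sum_td_t\le D$ for an integer $D$. Without loss of generality, $t+d_t\le T$ and $D\le T^2$. Rewards are *stochastic* if $\mu_t\equiv\mu$, and *adversarial* in general.

In round $t$, the agent chooses an arm $x_t$ and one of $W$ tags. Given the past and this choice, $r_t-\mu_t(x_t)$ is centered and 1-sub-Gaussian. At the end of the round, the agent observes only

$$Y_t(j)=\sum_{s:\ s+d_s=t,\ \text{round }s\text{ has tag }j}r_s\qquad\text{for each tag }j.$$

It sees neither delays nor arrival counts. The regret is $R(T)=\max_x\sum_t(\mu_t(x)-\mu_t(x_t))$. An agent with the feedback of [11] can simulate every $W$.

A set is *$\ell$-separated* if its pairwise distances exceed $\ell$. Let $\mathrm{pack}(S,\ell)$ be the largest size of such a subset of $S$, and put $\bar N_h=\mathrm{pack}(X,2^{-h})$. For a sequence $N=(N_h)$, define

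$$\Gamma(N)=\sqrt D+\max_{h\ge1}\min\Big\{2^{-h}T,\ \sqrt{N_h\,(T+4^{-h}D/W)}\Big\}.\tag{1}$$

**Notation.** Put $\iota=\lceil\log_2T\rceil$. The letters $c,C$ denote absolute constants. The backlog $\sigma_t=|\{s<t:s+d_s\ge t\}|$ satisfies $\sum_t\sigma_t\le D$ and $\sigma_t\le\sqrt{2D}$.

For $W\ge2$, we group the tags into $M=\lfloor W/2\rfloor$ *channels*. Channel $m$ has tags $(m,\pm1)$ and signal $Z_t(m)=Y_t(m,+1)-Y_t(m,-1)$.

A regret bound of order $\Gamma$ is trivial if $\Gamma\ge T/2$. If $\Gamma(N)\le\Gamma<T/2$, let $H$ be the largest integer with $2^{-H}T>\Gamma$. Then $1\le H\le\iota$, and (1) gives

$$2^{-H}T\le2\Gamma,\qquad T,D\le\Gamma^2,\qquad N_h(T+4^{-h}D/W)\le\Gamma^2\quad(h\le H).\tag{2}$$

**Main Contribution.**

- For every $X$ and every $W\ge2$, the minimax regret is $\Gamma(\bar N)$ up to logarithmic factors, for both reward models (Corollary 4.2).
- Both upper bounds adapt to the zooming dimension. Up to logarithmic factors, they recover the two regret bounds of [11] from much weaker feedback.
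- The adversarial algorithm holds each comparison fixed for a long time and cancels the resulting variance by betting on the comparison's running outcome.

| Result | Actions, rewards | Attribution | Regret, up to logarithms |
|---|---|---|---|
| [11] | cube, both | full | $T^{\frac{d_z+1}{d_z+2}}+\sqrt D$ |
| [4], delays $\le\tau$ | $K$ arms, adversarial | none | $\sqrt{(\tau+1)KT}$ |
| **Theorems 3.1, 4.1**, $d_z\le2$ | cube, both | **one bit** | $T^{\frac{d_z+1}{d_z+2}}+\sqrt D$ |
| **Theorems 3.1, 4.1**, $d_z>2$ | cube, both | $W\ge2$ tags | $T^{\frac{d_z+1}{d_z+2}}+\sqrt D+T^{1-\frac2{d_z}}(D/W)^{\frac1{d_z}}$ |
| **Corollary 4.2** | any $X$, both | $W\ge2$ tags | $\Gamma(\bar N)$, tight |

*Table 1: Our bounds and the closest earlier ones.*

## 2 Related Works

**Lipschitz Bandits.** Zooming is due to Kleinberg, Slivkins and Upfal [8]. Podimata and Slivkins [14] extended it to adversarial rewards, and we reuse their idea of letting accumulated confidence pay for discretization error. Stochastic delays are treated in [12] and arbitrary delays in [11], both with full attribution.

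Our parent–child comparisons are a form of chaining [5]. Two evaluations of the same reward function are known to help in Lipschitz problems; see [6] and the work discussed there. We have only one evaluation per round. Holding coarse decisions longer than fine ones appears in [9].

**Bandits with Delayed Feedback.** With $K$ arms and full attribution, the rate is $\sqrt{KT}+\sqrt{D\log K}$ [17]. The case $W=1$ is the aggregated anonymous feedback of Pike-Burke et al. [13], studied further in [4, 16]. The adversarial bounds there depend on the largest delay, which a total budget barely constrains.

Ryabchenko, Attias and Roy [15] let the agent track $C=\Omega(\log T)$ rounds at once. With announced delays, they obtain $\tilde\Theta(\sqrt{KT+D+KD/C})$. Our finite-armed rate has the same form, although their agent observes individual rewards and ours observes sums.

**Techniques.** We also use entropy combined with a log-barrier [3], systematic sampling, and a bonus for new minima of a sampling probability, in the spirit of [10].

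## 3 Results for Stochastic Rewards

Algorithm 1 compares candidates with a reference arm through the signed channels. It cannot tell whether its slots are long enough for the delays. Its elimination rule is therefore designed to be safe even when they are not. Here $C_0$ is a sufficiently large absolute constant.

**Algorithm 1: Tagged Phased Pruning.** Start with $S=X$. For each phase $n=2,4,8,\dots$ and each stage $h=1,\dots,\iota$, spend $n$ rounds as follows.

1. Put $\ell=2^{-h}$. Choose $x_0\in S$ and a maximal $\ell$-separated set $U\subseteq S$. Set
$$M'=\min\{M,|U|\},\quad J=\lceil C_0\iota|U|/M'\rceil,\quad b=\lfloor n/J\rfloor,\quad n_0=JM'/|U|.$$
If $b<C_0\iota M'4^h$, play $x_0$ throughout the stage and skip steps 2–4.
2. Run $J$ slots of $b$ rounds, and play $x_0$ in any remaining rounds. Before each slot, assign distinct uniformly random points of $U$ to channels $1,\dots,M'$.
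3. In each round of a slot, use a uniformly random tag $(m,a)$ with $m\le M'$. Play the point on channel $m$ if $a=1$, and $x_0$ otherwise. After the slot, that point receives the score $\frac{2M'}b\sum_{t\in\text{slot}}Z_t(m)$.
4. Let $c_x(y)$ count the scores of $x$ that are at least $y$. Discard $x$ if $c_{x'}(y+3\ell)>c_x(y)+n_0/4$ for some $x'\in U$ and $y\in\ell\mathbb Z\cap[-3,3]$. Restrict $S$ to points within $\ell$ of an undiscarded point, unless none remains.

**Regret Bound.** Let $\Delta(x)=\max\mu-\mu(x)$ and $X_\epsilon=\{x:\Delta(x)\le\epsilon\}$.

**Theorem 3.1.** *Let $W\ge2$ and $N_h=\mathrm{pack}(X_{32\cdot2^{-h}},2^{-h})$. Without knowing $D$ or $N$, Algorithm 1 has $R(T)=O(\Gamma(N)\log^4T)$ with probability at least $1-1/T$.*

In the worst case, no algorithm does substantially better.

**Theorem 3.2.** *For every $X,T,D,W$ and every algorithm, some stochastic instance with standard Gaussian noise and total delay at most $D$ has*

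$$\mathbb E R(T)\ge c\,\Gamma(\bar N)/\sqrt{\log T}.$$

*This holds even if the agent is told the delays.*

## 4 Results for Adversarial Rewards

We first build the zooming tree. Choose nested maximal $2^{-h}$-separated sets $P_0\subseteq P_1\subseteq\dots\subseteq P_H$. The nodes of depth $h$ are copies of the points of $P_h$. Such a node $v$ has center $x_v$ and scale $\ell_v=2^{-h}$. Its parent $v^-$ is a nearest node of depth $h-1$.

Attach every $x\in X$ to a nearest node of depth $H$. Every point or center below $v$ is then within $2\ell_v$ of $x_v$. We write $v\preceq u$ if $v$ is a non-root node on the path to $u$, including $u$.

The algorithm is given $D$ and a target $\Gamma$. Let $B$ be the power of two in $[(T+D)/\Gamma,\,2(T+D)/\Gamma)$, so that $2^H<B\le4\Gamma$ by (2). Set

$$\Lambda=C_0\iota^3,\qquad \alpha_v=64\ell_vB,\qquad \beta_v=\frac{16\ell_v^2B}M+\frac T\Gamma,\qquad K_h=\frac{\Gamma^2}{T+4^{-h}D/W}.$$

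The *active tree* starts as the root and its children. Sums over $v$ range over its non-root nodes. Each leaf $u$ stores $\hat G(u)$ and $\mathrm{conf}(u)$, initially zero, and has index $\tilde G(u)=\hat G(u)+2\,\mathrm{conf}(u)$.

Let $\mathcal Q$ be the set of distributions giving each leaf mass at least $T^{-3}$. Write $q(v)$ for the mass below $v$, and define

$$\Psi(q)=\Lambda\sum_v\big[\alpha_vq(v)\ln(T^3q(v))-\beta_v\ln q(v)\big].$$

**Algorithm 2: Zooming with Tilted Duels.** For $j\ge1$, independently draw the last round of epoch $j$ uniformly from $((2j-1)B,2jB]$, and truncate at $T$. In each epoch $I=(t_0,t_1]$, do the following.

1. **Zoom.** Call a leaf $u$ *due* if $\mathrm{conf}(u)<2H\ell_ut_1$. While some due leaf satisfies
$$\ell_ut_0>2\Gamma\quad\text{and}\quad\tilde G(u)\ge\max\tilde G-\iota^2\ell_ut_0,$$
activate its children, which inherit its two stored values. Ignore any activation that would leave more than $K_h$ nodes at depth $h$.
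2. **Weights.** Let $p$ maximize $\langle q,\tilde G\rangle-\Psi(q)$ over $\mathcal Q$. Put $k_v=\alpha_vp(v)+\beta_v$.
3. **Design.** Draw $h$ uniformly from $\{1,\dots,H\}$. Cut $I$ into slots using a uniformly shifted grid of period $2^{-h}B$. Partition $\mathbb R/\mathbb Z$ into arcs of length $p(v)$, one for each depth-$h$ node and each shallower leaf. Number the (channel, slot) pairs $1,\dots,P$ and draw $\omega$ uniformly from $\mathbb R/\mathbb Z$. Assign pair $j$ to the node whose arc contains $\omega+j/P$. Let $v(m,t)$ be the node on channel $m$ in round $t$.
4. **Duels.** With clip denoting projection onto $[-1,1]$, define
$$\theta_{v,t}=\mathrm{clip}\Big(\frac4{k_v}\sum_{t_0<t'<t}\ \sum_{m:\,v(m,t')=v}Z_{t'}(m)\Big)$$
for nodes of depth $h$, and $\theta_{v,t}=0$ for other nodes. In round $t$, use a uniformly random tag $(m_t,a_t)$ and let $v=v(m_t,t)$.
   - If $v$ is a shallower leaf, play $x_v$.
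   - Otherwise, with probability $1/2$ set $a'=a_t$, and with probability $1/2$ draw an independent sign $a'$ of mean $\theta_{v,t}$. Draw a leaf from $p$, conditioned to lie below $v$ if $a'=1$ and below $v^-$ if $a'=-1$. Play its center.
5. **Update.** Put $\theta_v=\theta_{v,t_1+1}$. Let $\rho_v$ be this epoch's increase in the running maximum of $1/p(v)$, which is zero before $v$ is activated. Set
$$z_v=\frac{Hk_v\theta_v}{p(v)},\qquad c_v=\frac{k_v\theta_v^2}{32p(v)}+\frac{\Lambda\beta_v\rho_v}{16}+2H\ell_v|I|\,\mathbf 1\{v\text{ is a due leaf}\}.$$
For each leaf $u$, add $\sum_{v\preceq u}z_v$ to $\hat G(u)$ and $\sum_{v\preceq u}c_v$ to $\mathrm{conf}(u)$.

**Regret Bound.** Following [14], define

$$\Delta_t(x)=\frac1t\max_y\sum_{s\le t}(\mu_s(y)-\mu_s(x)),\qquad X_\epsilon=\{x:\Delta_t(x)\le\epsilon\text{ for some }t\in[\epsilon^{-2},T]\}.$$

**Theorem 4.1.** *Let $W\ge2$ and $N_h=\mathrm{pack}(X_{A2^{-h}},2^{-h})$, where $A=C_1\iota^3$ for a sufficiently large absolute constant $C_1$. Given $D$ and any $\Gamma\ge\Gamma(N)$, Algorithm 2 has $\mathbb E R(T)=O(\Gamma\log^5T)$.*

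On $([0,1]^d,\ell_\infty)$, suppose $X_\epsilon$ can be covered by $O(\epsilon^{-d_z})$ sets of diameter $\epsilon$. Then $N_h=O((A+1)^d2^{hd_z})$. For fixed $d$, both upper bounds become

$$\tilde O\Big(T^{\frac{d_z+1}{d_z+2}}+\sqrt D+\mathbf 1\{d_z>2\}\,T^{1-\frac2{d_z}}(D/W)^{\frac1{d_z}}\Big).$$

**Remark.** The gap in [11] counts only rounds whose feedback has arrived. At depth $h\ge2$, our proof uses gaps only at times $t>2^h\Gamma$. There the two gaps differ by at most $\sqrt{2D}/t\le2^{1-h}$, so the bound also holds with their zooming dimension.

Since $N_h\le\bar N_h$, Theorems 3.2 and 4.1 give our main conclusion.

**Corollary 4.2.** *For every $X,T,D$ and $W\ge2$, the minimax expected regret lies between $c\,\Gamma(\bar N)/\sqrt{\log T}$ and $C\,\Gamma(\bar N)\log^5T$, for both stochastic and adversarial rewards.*

For $K$ arms at mutual distance one, the rate is $\min\{T,\sqrt{KT+D+KD/W}\}$. On the cube, $\bar N_h=2^{hd}$, which gives the formula in the abstract. For $d>2$, its third term is dominated by the first two exactly when

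$$W\gtrsim\min\big\{DT^{-\frac{d+4}{d+2}},\ (T^2/D)^{\frac{d-2}2}\big\}.$$

The maximum of this threshold over $D$ is $T^{(d-2)/(d+2)}$.

The first bit cannot be dropped. The following adaptation of the lower bound in [4] shows that the factor $4^{-h}$ in (1) disappears without it.

**Proposition 4.3.** *For $W=1$, the adversarial minimax regret is at least $c\max_h\min\{2^{-h}T,\sqrt{\bar N_hD/\log T}\}$.*

For example, on $[0,1]$ with $D=T^{4/3}$, the regret is $\tilde\Omega(T^{7/9})$ with one tag and $\tilde O(T^{2/3})$ with two.

## 5 Analysis (Outline)

### 5.1 Stochastic Rewards: Randomized Comparisons

Rewards left over from earlier slots are fixed before the next assignment is drawn. They therefore affect all candidates alike, and the best arm survives. Moreover, a misattributed reward biases a signed channel only by a difference of means. Among near-optimal arms this difference is $O(2^{-h})$, so a constant fraction of rewards may be misattributed.

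For the lower bound, delays pool rewards into blocks, each revealing at most $W$ linear measurements. Finding one tall bump among $K$ random small ones takes $\tilde\Omega(K)$ measurements.

### 5.2 Adversarial Rewards: Paying for Variance by Tilting

A total budget permits a few very long delays. Slots of length $b$ can lose about $D/b$ rewards, while the usual variance cost of such slots is $\sqrt{bT}$ even for two arms. Balancing the two gives only $(TD)^{1/3}$.

The tilt removes this variance cost. Ignoring noise and delay, $\theta_{v,t}$ is a running sum $\sum_{s<t}f_s$. The update costs $\frac{k_v}8(\sum_tf_t)^2$, while tilting earns

$$\frac{k_v}4\sum_tf_t\sum_{s<t}f_s=\frac{k_v}8\Big(\sum_tf_t\Big)^2-\frac{k_v}8\sum_tf_t^2.$$

The large square cancels. Lemma C.1 shows that noise, backlog and misattribution leave an error of only $\tilde O(\Gamma)$ in total.

## 6 Conclusion

We determined how the regret of delayed Lipschitz bandits depends on attribution, for every metric space and every number of tags from two upward. Our logarithmic factors are not optimized. As in [11], the adversarial algorithm needs $D$, and it needs a bound on the zooming numbers to benefit from them. Removing these inputs when delays are never observed remains open.

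## Appendix A. Proof of Theorem 3.1

### A.1 Concentration

Fix a completed stage that was not skipped. We use two estimates.

**(i)** For a channel $m$, put $V_s=a_sr_s\mathbf 1\{m_s=m\}$, where $(m_s,a_s)$ is the tag of round $s$. Conditionally on the past and the current assignment, sub-Gaussianity gives $\mathbb Ee^{\lambda V_s}\le\exp(\lambda\mathbb EV_s+C\lambda^2/M')$ for $|\lambda|\le1$. So for any fixed set of at most $2b$ slot rounds, $\frac{2M'}b\sum V_s$ is within $\ell$ of its sum of conditional means, except with probability $2e^{-c\ell^2b/M'}$. The conditional mean of $2M'V_s$ is $\mu(x)-\mu(x_0)$, where $x$ is the point on channel $m$.

**(ii)** Suppose a set of channels is marked before each slot's assignment is drawn. Given the past, every $x\in U$ has the same probability of receiving a marked channel. These probabilities sum to at most $n_0$ over the stage. By Freedman's inequality [7], the number of marked channels that $x$ receives is within $n_0/8$ of this sum, except with probability $2e^{-cn_0}$.

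We apply these estimates polynomially many times in $T$. For large $C_0$, with probability $1-1/T$ they all hold and $\max_s|r_s|\le C\sqrt\iota$. We work on this event.

### A.2 The Best Arm Survives

Suppose an optimal arm $x^*$ lies in $S$, and choose $x^\circ\in U$ within $\ell$ of it. In a given slot, let $\lambda\in[0,1]$ be the fraction of its rewards that arrive within it. Let $o_m$ be the contribution of earlier rounds to the score on channel $m$, and put

$$y_m^*=o_m+\lambda(\mu(x^*)-\mu(x_0)).$$

This number is determined before the assignment. By (i), any score on channel $m$ is at most $y_m^*+\ell$, and a score of $x^\circ$ is at least $y_m^*-2\ell$.

Mark the channels with $y_m^*\ge y+2\ell$. Estimate (ii) gives $c_{x'}(y+3\ell)\le c_{x^\circ}(y)+n_0/4$ for all $x'$ and all grid values $y$. So $x^\circ$ is kept, and $x^*$ remains in $S$.

### A.3 Poor Arms Are Removed

Put $\Gamma=\Gamma(N)$. We claim that, for a large constant $C_2$, if $h\le H$ and $n\ge C_2\iota^22^h\Gamma$, then $S\subseteq X_{16\ell}$ after stage $h$.

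By induction on $h$, the stage starts with $S\subseteq X_{32\ell}$; this is trivial for $h=1$. Hence $|U|\le N_h$. From (2),

$$|U|4^h\le2^h\Gamma,\qquad DJ\le8C_0\iota4^h\Gamma^2.$$

The first inequality shows that the stage is not skipped, and then $bJ\ge n/2$.

Call a (channel, slot) pair *bad* in either of two cases.

- *The backlog at one end of the slot exceeds $b/64$.* The backlog rises by at most one per round, so such an endpoint forces $\sum\sigma_t\ge cb^2$ over the preceding $b$ rounds. There are at most $CD/b^2\le J/16$ such slots.
- *Rewards generated before the stage contribute more than $\ell$ to the score in absolute value.* Over all pairs, these contributions total at most $CM'\sqrt{\iota D}/b$. They affect at most a fraction $C\sqrt{\iota D}/(\ell bJ)\le1/16$ of the pairs.

Bad pairs are determined when the stage starts. By (ii), each $x\in U$ receives at most $n_0/4$ bad pairs and at least $3n_0/4$ good pairs.

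On a good pair, the score is within $3\ell$ of $\mu(x)-\mu(x_0)$. Indeed, earlier stages contribute at most $\ell$, and so does the noise, by (i). At most $b/32$ rewards enter or leave the slot, and each one from this stage changes the sum of conditional means by at most $32\ell/b$.

Suppose $\Delta(x)>15\ell$, and let $y$ be the first grid point above $\mu(x)-\mu(x_0)+3\ell$. Then $c_x(y)\le n_0/4$ and $c_{x^\circ}(y+3\ell)\ge3n_0/4$, so $x$ is discarded. The claim follows by Lipschitz continuity.

After phase $n$, all surviving arms therefore have gap $O(\iota^2\Gamma/n+2^{-H})$. The next phase lasts $2n\iota$ rounds and plays only survivors. Summing over at most $\iota$ phases gives $R(T)=O(\iota^4\Gamma)$. ∎

## Appendix B. Proofs of the Lower Bounds

Fix $h\ge1$ and put $\ell=2^{-h}$. Take $K=\bar N_h\ge2$ points $y_i$ that are $\ell$-separated. The bumps $\phi_i(x)=(1-2\delta(x,y_i)/\ell)_+$ have disjoint supports. Thus $\frac12+\sum_i\vartheta_i\phi_i$ is a valid mean function whenever $\|\vartheta\|_\infty\le\ell/4$.

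Let $\mathbb P_0,\dots,\mathbb P_K$ be laws of the first $n$ actions. Since $\sum_i\phi_i\le1$, Pinsker's and Jensen's inequalities give, as in [2],

$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac K{32}\quad\Longrightarrow\quad\max_i\mathbb E_i\sum_{t\le n}(1-\phi_i(x_t))\ge n\Big(1-\frac1K-\frac18\Big)\ge\frac{3n}8.\tag{3}$$

### B.1 Proof of Theorem 3.2

It suffices to obtain three terms separately.

**The term $\sqrt D$.** Take $h=1$ and $\vartheta=e_i/8$. Release the first $n=\lfloor\sqrt D\rfloor$ rewards in round $n$. The first $n$ actions do not depend on $i$, so (3) gives regret $\Omega(n)$.

**The term $\min\{\ell T,\sqrt{KT}\}$.** Use no delays, and compare $\vartheta=0$ with $\vartheta=\epsilon e_i$, where $\epsilon=\frac14\min\{\ell,\sqrt{K/T}\}$. The divergences sum to at most $\epsilon^2T/2\le K/32$, so (3) gives regret $\Omega(\epsilon T)$.

**The term $\ell\min\{T,\sqrt{KD/(W\iota)}\}$.** Put $n=\lfloor\min\{T,c\sqrt{KD/(W\iota)}\}\rfloor$. If $K>T$ or $n=0$, the previous case suffices. Otherwise, cut the first $n$ rounds into blocks of length $b=\lfloor D/n\rfloor+1$, the last possibly shorter. Release each reward at the end of its block, and do not delay later rounds. The total delay is at most $D$. At most $J=Wn^2/D$ per-tag sums can influence the first $n$ actions.

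Let $\epsilon=\ell/8$ and $s^2=\epsilon^2/(C\iota)$, and draw $\gamma\sim\mathcal N(0,s^2I_K)$. Set $\vartheta=\gamma$ under $\mathbb P_0$, and $\vartheta=\gamma+\epsilon e_i$ under $\mathbb P_i$.

Reveal the reward noise and the agent's random seed. Each sum then amounts to one adaptively chosen exact linear measurement of $\vartheta$, and we argue as in adaptive sensing [1]. By Gram–Schmidt, we may take the measurement vectors $w_j$ to be orthonormal. Given the earlier answers, the $j$th answer is $\mathcal N(0,s^2)$ under $\mathbb P_0$ and $\mathcal N(\epsilon w_{j,i},s^2)$ under $\mathbb P_i$. By the chain rule,

$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{J\epsilon^2}{2s^2}\le\frac K{32}$$

for small $c$.

For large $C$, the event $\|\gamma\|_\infty\le\epsilon/16$ has probability at least $7/8$. On it, the instance is valid and every arm $x$ has gap at least $\epsilon(1-\phi_i(x))-\epsilon/8$. By (3), for some $i$ this event contributes expected regret at least $\epsilon n(\frac38-\frac18-\frac18)$. Hence some fixed valid $\vartheta$ has regret at least $\epsilon n/8$. ∎

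### B.2 Proof of Proposition 4.3

Assume $D\ge1$. Use the same block delays with $n=T$. In block $j$, use noiseless rewards $\frac12+\gamma_j+\epsilon\phi_i$, omitting the bump under $\mathbb P_0$. The $\gamma_j$ are independent $\mathcal N(0,s^2)$ variables with $s^2=1/(C\iota)$.

At most $T^2/D$ reports influence the actions. Each reveals $\gamma_j$ plus $\epsilon$ times the block average of $\phi_i(x_t)$. These averages sum to at most one over $i$, so the divergences sum to at most $T^2\epsilon^2/(2Ds^2)$.

Thus (3) applies with $\epsilon=\min\{\ell/4,\ c\sqrt{KD/\iota}/T\}$. With probability $7/8$, all $|\gamma_j|\le1/4$ and the instance is valid. Some valid instance therefore has regret at least $\epsilon T/4$. ∎

## Appendix C. Proof of Theorem 4.1

Since $X_{A/2}=X$, the initial tree has at most $N_1\le K_1$ leaves. So there are always at most $K_h\le T$ active nodes at depth $h$, and at most $T^2$ in total. Writing $\alpha_h,\beta_h$ for the values at depth $h$, the definitions give

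$$\sum_h\alpha_h\le256\Gamma,\qquad K_h\beta_h\le96\Gamma.$$

Every summand of $\Psi$ is nonnegative on $\mathcal Q$. Hence, deterministically,

$$0\le\Psi\le\mathcal R:=3\Lambda(256+96H)\Gamma\ln T=O(\iota^5\Gamma).\tag{4}$$

### C.1 One Epoch

Let $\mathbb E_I$ condition on all epoch boundaries and on everything generated before $I$, including pending rewards. Let $\mu_t(v)$ be the $p$-average of $\mu_t(x_u)$ over the leaves $u$ below $v$. Put $\bar\mu_t=\mu_t(\text{root})$ and $g_t(v)=\mu_t(v)-\mu_t(v^-)$. Then

$$|g_t(v)|\le8\ell_v,\qquad\sum_{v\preceq u}g_t(v)=\mu_t(x_u)-\bar\mu_t,\qquad\sum_{\mathrm{depth}(v)=h}p(v)g_t(v)=0.\tag{5}$$

Call a round *late* if its reward arrives in a later epoch, and define

$$Q_I=4\sum_{s\text{ late},\ s+d_s\in I}|r_s|+8\,|\{s\in I:s\text{ late}\}|+\frac{16}B\sum_{s\in I}d_s+\frac{32|I|\Gamma}T.$$

**Lemma C.1.** *In every epoch:*

*(a) $\big|\mathbb E_Iz_v-\sum_{t\in I}g_t(v)\big|\le Q_I$ for each $v$;*

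*(b) $\displaystyle\mathbb E_I\Big[\frac18\sum_vk_v\theta_v^2-\sum_{t\in I}(\mu_t(x_t)-\bar\mu_t)\Big]\le Q_I+\frac1B\sum_{t\in I}(\sigma_t+1)$.*

*Proof.* Let $\mathbb E'$ condition also on the design in step 3. Fix $v$ at the chosen depth $h$, and put $\ell=2^{-h}$. Let $\pi_{v,t}$ be the fraction of channels assigned to $v$ in round $t$, with $\pi_{v,t}=0$ for $t\notin I$. Define

$$f_{v,t}=\pi_{v,t}g_t(v)/k_v,\qquad w_{v,t}=\sum_{s\in I,\ s<t}f_{v,s},\qquad w_v=w_{v,t_1+1}.$$

*Step 1: the ideal process is small.* Since $|I|\le3B$, there are at most $4/\ell$ slots. Node $v$ receives at most $Pp(v)+1$ pairs, and

$$\frac{Pp(v)+1}M\le\frac{4p(v)}\ell+\frac1M\le\frac{k_v}{16\ell^2B}.$$

Each slot has at most $\ell B$ rounds. Therefore

$$\sum_t|f_{v,t}|\le\frac12,\qquad\frac{64\ell^2\pi_{v,t}}{k_v}\le\frac4B.\tag{6}$$

*Step 2: the observed process is close to it.* Given the past and $m_s=m$, the mean of $a_sr_s$ is $g_s(v(m,s))/4$, whatever the tilt. It is zero if the channel carries a shallower leaf. Before clipping, $\theta_{v,t}$ equals

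$$\frac4{k_v}\sum_{s:\ t_0<s+d_s<t}a_sr_s\mathbf 1\{v(m_s,s+d_s)=v\}.\tag{7}$$

Let $\xi_{v,t}$ be the sum of the terms with $s\in I$, each minus its conditional mean. The delays and the design are fixed, so this is a sum of martingale differences. The conditional second moment of $r_s$ is at most two, which gives

$$\mathbb E'\xi_{v,t}=0,\qquad\mathbb E'\xi_{v,t}^2\le\nu_v:=\frac{32}{k_v^2}\sum_{s\in I}\pi_{v,s+d_s}.$$

Call $s\in I$ *crossing* if its reward arrives outside its slot. A non-crossing round whose reward has arrived contributes conditional mean exactly $f_{v,s}$ to (7). A non-crossing round still pending at $t$ lies in the same slot as $t$. Thus (7) differs from $w_{v,t}+\xi_{v,t}$ by at most $e_v+8\ell\pi_{v,t}\sigma_t/k_v$, where

$$k_ve_v=4\sum_{s\text{ late},\ s+d_s\in I}|r_s|\mathbf 1\{v(m_s,s+d_s)=v\}+8\ell\sum_{s\in I\text{ crossing}}(\pi_{v,s}+\pi_{v,s+d_s}).$$

For $|w|\le1/2$, clipping changes $w+\xi$ by at most $(|\xi|-\frac12)_+\le\xi^2/2$. Also, clip is 1-Lipschitz and its square is 2-Lipschitz. Consequently,

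$$|\mathbb E'\theta_{v,t}-w_{v,t}|\le\nu_v+e_v+\frac{8\ell\pi_{v,t}\sigma_t}{k_v},\qquad\mathbb E'\theta_v^2\le w_v^2+\nu_v+2e_v.\tag{8}$$

Here we used that the backlog term vanishes at $t=t_1+1$.

*Step 3: averaging over the design.* Set $\pi,f,w,e,\nu$ to zero for nodes outside the chosen depth. The depth of $v$ is chosen with probability $1/H$. Given this and the grid, each pair is assigned to $v$ with probability $p(v)$. A round that is not late crosses with probability at most $d_s/(\ell B)$. Using $\ell\le1/2$ and $k_v\ge T/\Gamma$, we obtain

$$\mathbb E_I[k_vw_v]=\frac{p(v)}H\sum_{t\in I}g_t(v),\qquad\mathbb E_I[k_v(\nu_v+e_v)]\le\frac{p(v)}HQ_I.\tag{9}$$

Together with (8) at $t=t_1+1$, this proves (a).

*Step 4: the tilt pays for the square.* On a channel carrying the depth-$h$ node $v$, the conditional mean reward is

$$\mu_t(v)-\tfrac12g_t(v)+\tfrac14\theta_{v,t}g_t(v).$$

On a channel carrying a shallower leaf, it is $\mu_t(v)$. By (5), the terms without $\theta$ average to $\bar\mu_t$ over the design. Hence

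$$\mathbb E_I\sum_{t\in I}(\mu_t(x_t)-\bar\mu_t)=\mathbb E_I\sum_v\frac{k_v}4\sum_{t\in I}f_{v,t}\theta_{v,t}.$$

Now use $2\sum_tf_{v,t}w_{v,t}=w_v^2-\sum_tf_{v,t}^2$, then (8) and (6):

$$\begin{aligned}\mathbb E'\Big[\frac{k_v}8\theta_v^2-\frac{k_v}4\sum_tf_{v,t}\theta_{v,t}\Big]&\le\frac{3k_v}8(\nu_v+e_v)+\sum_t\frac{64\ell^2\pi_{v,t}^2}{k_v}\Big(\frac18+\frac{\sigma_t}4\Big)\\&\le k_v(\nu_v+e_v)+\frac1B\sum_t\pi_{v,t}(\sigma_t+1).\end{aligned}$$

Sum over $v$, and apply (9) with $\sum_vp(v)\le H$ and $\sum_v\pi_{v,t}\le1$. This proves (b). ∎

### C.2 Lemmas for Concentration and Zooming

Put $G_t(x)=\sum_{s\le t}(\mu_s(x)-\bar\mu_s)$.

**Lemma C.2.** *We have $\mathbb E\sum_IQ_I=O(\Gamma)$. Moreover, there is a deterministic $E=O(\iota^3\Gamma)$ such that the following holds with probability $1-T^{-3}$. At the end $t$ of every epoch, for every $x\in X$ and the leaf $u$ above it,*

$$G_t(x)-E\le\tilde G(u)\le G_t(x)+4\,\mathrm{conf}(u)+E.\tag{10}$$

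*Proof.* We bound three sources of error.

*Bias.* For each epoch boundary $\tau$, count the rounds $s$ with $\tau-3B<s\le\tau<s+d_s$. These counts are independent, lie in $[0,3B]$, and cover all late rounds. Any given round is a boundary with probability at most $1/B$, so their total mean is at most $D/B\le\Gamma$. This gives $\mathbb E\sum_IQ_I=O(\Gamma)$.

By Chernoff's bound, with probability $1-T^{-3}/2$ there are $O(\iota\Gamma)$ late rounds and $\max_s|r_s|=O(\sqrt\iota)$. Then $H\sum_IQ_I=O(\iota^3\Gamma)$.

*Noise.* For $|y|\le1/2$, we have $e^{y-y^2}\le1+y$. Thus $\exp\sum_I(y_I-\mathbb E_Iy_I-y_I^2)$ is a supermartingale for

$$y_I=\pm\lambda z_v\mathbf 1\{\lambda Hk_v/p(v)\le1/2\}.$$

Let $J_v$ be the running maximum of $k_v/p(v)$. It lies between $1$ and $CT^4$. Apply Ville's maximal inequality to both signs, to every node in order of activation, and to the $O(\iota)$ relevant powers of two for $\lambda$. Then choose $\lambda\in(\frac1{64H^2J_v},\frac1{32H^2J_v}]$, so that all indicators so far equal one.

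With probability $1-T^{-3}/2$, for all nodes and all initial sequences of epochs,

$$\Big|\sum_I(z_v-\mathbb E_Iz_v)\Big|\le\lambda\sum_Iz_v^2+\frac{C\iota}\lambda\le\sum_I\frac{k_v\theta_v^2}{32p(v)}+\frac{\Lambda J_v}{16}\le\sum_Ic_v+\frac{\Lambda\alpha_v}{16}.$$

The second inequality holds for large $C_0$. The last uses $J_v=\alpha_v+\beta_v\sum_I\rho_v$. Along the path to $u$, these errors total at most $\mathrm{conf}(u)+16\Lambda\Gamma$.

*Discretization.* By induction, the bonus for due leaves maintains $\mathrm{conf}(v)\ge2H\ell_vt$ for every leaf $v$ at every epoch end $t$. Suppose $v\preceq u$ was last a leaf in the epoch ending at $t_v\le t$. Replacing $x$ by $x_v$ during its time as a leaf causes error at most $2\ell_vt_v\le\mathrm{conf}(u)/H$. There are at most $H$ such nodes.

Combining these bounds with Lemma C.1(a) and (5) gives $|\hat G(u)-G_t(x)|\le2\,\mathrm{conf}(u)+E$, which is (10). ∎

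Children inherit their parent's values, so (10) remains true throughout the next zoom step.

**Lemma C.3.** *On the event of Lemma C.2, no activation is ignored.*

*Proof.* Suppose $u$ meets the conditions of step 1. Then $t_0>4\Gamma$, so $t_1\le t_0+3B\le4t_0$ and $\mathrm{conf}(u)\le8H\ell_ut_0$. By (10),

$$t_0\Delta_{t_0}(x_u)\le(\iota^2+32H)\ell_ut_0+2E=O(\iota^3\ell_ut_0).$$

Let $h$ be the depth of its children. Their centers are within $\ell_u$ of $x_u$. Also $t_0>2^h\Gamma$, which implies $h\le H$ and $t_0>4^h$. So these centers belong to $X_{A2^{-h}}$ when $C_1$ is large.

All centers at depth $h$ are $2^{-h}$-separated. Hence at most $N_h\le K_h$ nodes of that depth are ever proposed. ∎

### C.3 Main Proof

Consider the potential $\Phi=\max_{q\in\mathcal Q}[\langle q,\tilde G\rangle-\Psi(q)]$. Initially $\Phi\le0$. Zooming cannot increase it: merging new children preserves feasibility and $\langle q,\tilde G\rangle$, and removes nonnegative terms from $\Psi$.

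**The effect of an update.** By optimality of $p$, we have $\langle q,\tilde G\rangle-\Psi(q)\le\Phi-D_\Psi(q,p)$, where $D_\Psi$ is the Bregman divergence. Writing $q(v)=(1+\zeta_v)p(v)$,

$$D_\Psi(q,p)=\Lambda\sum_v\Big[\alpha_vp(v)\big((1+\zeta_v)\ln(1+\zeta_v)-\zeta_v\big)+\beta_v\big(\zeta_v-\ln(1+\zeta_v)\big)\Big].$$

The two functions of $\zeta_v$ have convex conjugates $e^y-1-y$ and $-y-\ln(1-y)$. Both are at most $y^2$ for $|y|\le1/2$.

Put $y_v=p(v)(z_v+2c_v)/(\Lambda k_v)$. Since $\Lambda\ge64H^2$ and

$$\frac{p(v)c_v}{k_v}\le\frac1{32}+\frac\Lambda{16}+\frac H{10}\le\frac\Lambda8,$$

we have $|y_v|\le1/2$ and $\Lambda k_vy_v^2\le k_v\theta_v^2/32+p(v)c_v$. Maximizing over each $\zeta_v$ separately, the update raises $\Phi$ by at most

$$\sum_v\big[p(v)(z_v+2c_v)+\Lambda k_vy_v^2\big]\le\sum_v\Big[p(v)z_v+\frac{k_v\theta_v^2}{32}+3p(v)c_v\Big].\tag{11}$$

**The cost of the bonuses.** The first part of $c_v$ raises the coefficient of $k_v\theta_v^2$ in (11) to exactly $1/8$.

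For the second part, the inequality $1-a/b\le\ln(b/a)$ gives $\sum_Ip(v)\rho_v\le1+3\ln T$. Its total cost is therefore $O(\mathcal R)$.

For the third part, compare $p$ with the point of $\mathcal Q$ that puts all free mass on a leaf of largest index. By (4),

$$\sum_u(p(u)-T^{-3})\big(\max\tilde G-\tilde G(u)\big)\le\mathcal R.$$

On the event of Lemma C.2, every leaf that remains due fails one of the two tests in step 1, by Lemma C.3. Hence

$$t_0\sum_{u\text{ due}}p(u)\ell_u\le2\Gamma+\mathcal R/\iota^2+1.$$

The first epoch costs $O(HB)$. In later epochs $t_0>B$, so $t_1\le4t_0$ and $\sum_I|I|/t_0=O(\iota)$. Thus the third part also costs $O(\iota^5\Gamma)$ in total.

On this event, we conclude that

$$\Phi_{\rm final}\le\Sigma+O(\iota^5\Gamma),\qquad\Sigma:=\sum_I\sum_v\Big[p(v)z_v+\frac{k_v\theta_v^2}8\Big].$$

**From the potential to the regret.** Let $x^*$ be a best fixed arm, and put all free mass on the leaf above it. By (10) and (4), $\Phi_{\rm final}\ge G_T(x^*)-E-\mathcal R-1$.

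Outside the event, $G_T(x^*)-\Sigma\le T+H\sum_I\sum_vk_v=O(\iota^2T^2)$, which contributes $O(1)$ in expectation. Therefore

$$\mathbb EG_T(x^*)\le\mathbb E\Sigma+O(\iota^5\Gamma).$$

Finally, $R(T)=G_T(x^*)-\sum_t(\mu_t(x_t)-\bar\mu_t)$. Lemma C.1(a) and (5) give $\mathbb E_I\sum_vp(v)z_v\le HQ_I$. Applying Lemma C.1(b) to the remaining terms,

$$\mathbb ER(T)\le(H+1)\,\mathbb E\sum_IQ_I+\frac{D+T}B+O(\iota^5\Gamma)=O(\Gamma\log^5T).\qquad∎$$
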